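# Large-Rank Efficiency of the SECSI Framework for Complex Gaussian 3-D Tensors: The Gap to the Cramér–Rao Bound and the Role of the Pivot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SECSI framework computes a canonical polyadic (CP) decomposition from six joint eigenvalue decompositions (JEVDs) and selects among the resulting estimates. We determine how far its first-order (high-SNR) error lies above the Cramér–Rao bound (CRB). We assume complex Gaussian factor matrices, white Gaussian noise, JEVDs based on the indirect least squares cost, and a growing rank $d$ with dimensions $d\le M_r=O(d)$. When the pivot is a slice, we obtain the exact asymptotic error of all 18 estimates. For $M\times M\times M$ tensors, the best estimate exceeds the CRB by a relative amount of order $\tau^2$, where $\tau=M/(M-d+1)$. This is of order $d^2$ when $d=M$. We then allow any linear combination of slices as the pivot, even one chosen from the true factors. The smallest achievable excess has order exactly $\tau$, and an equiangular pivot attains this order. A selection rule that knows the noise improves these excesses by at most a constant factor. In contrast, three rounds of least squares fits that combine different JEVDs attain the CRB asymptotically.

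**Index Terms.** CP decomposition, joint eigenvalue decomposition, Cramér–Rao bound, perturbation analysis, random matrices.

## I. Introduction

The CP decomposition writes a tensor as a sum of rank-one terms. Semi-algebraic methods compute it through simultaneous matrix diagonalization [3]. The SECSI framework of Roemer and Haardt [2] compresses the tensor by a truncated higher-order SVD (HOSVD). It then multiplies the slices along one mode by the inverse of one of them, the *pivot*, and solves a JEVD. One factor matrix is read from the transform, one from the diagonal matrices, and the third is obtained by a least squares (LS) fit. A 3-D tensor gives six such JEVDs, hence six estimates of each factor.

Cheema, Balda, Cheng, Haardt, Weiss, and Yeredor [1] derived the first-order mean square error of these estimates, building on [4]. They also proposed performance analysis based selection (PAS), which picks the estimate with the smallest predicted error. The analysis was extended to generalized unfoldings in [5]. These formulas rank the SECSI estimates against each other. They leave open how far the best one is from the CRB [6], [7].

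The closest lower bound that we know is due to Beltrán, Breiding, and Vannieuwenhoven [8]. They proved that an algorithm which projects the tensor onto a fixed pair of slices is arbitrarily unstable on some open set of inputs. Methods that use several pencils, such as [9], aim to reduce this loss. SECSI is not covered by [8], since it uses all slices and all modes, and adapts its pivot and its selection to the data.

In this paper we determine the gap to the CRB for typical tensors of large rank. For $M\times M\times M$ complex Gaussian tensors with $d\le M=O(d)$, and to first order in the noise, the relative excess over the CRB has the following orders in probability.

| Method | General $M$ | $M=d$ |
|---|---|---|
| Any slices as pivots, best estimate | $\big(M/(M-d+1)\big)^2$ | $d^2$ |
| Best linear combinations as pivots, best estimate | $M/(M-d+1)$ | $d$ |
| Three rounds of fits across JEVDs | $o(1)$ | $o(1)$ |

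The first row comes with exact constants. The second combines a lower bound that holds for all pivots simultaneously with a matching construction. The third follows from the local contraction of alternating updates for incoherent factors, a known phenomenon (see, e.g., [10]). It shows that the loss in the first two rows can be removed.

Section II gives the data model, and Section III reduces the first-order errors to entrywise formulas. Section IV treats slice pivots and Section V arbitrary pivots. Selection is discussed in Section VI, and Section VII concludes.

*Notation.* The symbols $\circ$, $\odot$, and $\diamond$ denote the outer, entrywise, and Khatri–Rao products. A bar denotes conjugation, $^+$ the pseudoinverse, and $\|\cdot\|$ the Euclidean or spectral norm. The operator $\mathrm{Off}(\cdot)$ sets the diagonal to zero.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$. Following [11], we write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le d^{\epsilon}Y$ w.o.p. for every $\epsilon>0$. Such bounds hold simultaneously over polynomially many indices. We write $X\sim Y$ if $X/Y\to1$ in probability, and $X\asymp_P Y$ if $X/Y$ and $Y/X$ are bounded in probability. The constants in $\lesssim$ and $\gtrsim$, and the small constants $\nu>0$, depend only on $\alpha_0$ below.

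## II. Data Model

We observe
$$\mathcal X=\sum_{j=1}^d a_j\circ b_j\circ c_j+\sigma_N\mathcal N\in\mathbb C^{M_1\times M_2\times M_3},$$
where $\mathcal N$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The factor matrices $F^{(1)}=A$, $F^{(2)}=B$, $F^{(3)}=C$ are independent, and $F^{(r)}$ has i.i.d. $\mathcal{CN}(0,1/M_r)$ entries. Put
$$\alpha_r=d/M_r,\qquad G_r=F^{(r)\mathrm H}F^{(r)},\qquad \tau_r=\tfrac1d\,\mathrm{tr}\,G_r^{-1}.$$
Throughout, $\alpha_0\le\alpha_r\le1$ for a fixed $\alpha_0>0$. We first expand in $\sigma_N$ and then let $d\to\infty$.

Let $\sigma_N\Delta$ be the first-order error of an estimate of a factor $F$. Let $P_l$ project onto the orthogonal complement of the $l$-th column of $F$, and define
$$\|\Delta\|_\perp^2=\sum_l\|P_l\Delta e_l\|^2,\qquad |||\Delta|||^2=\mathbb E_{\mathcal N}\|\Delta\|_\perp^2 .$$
The first-order relative mean square factor error of [1] equals $\sigma_N^2|||\Delta|||^2/\|F\|_{\mathrm F}^2$.

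Let $\Delta_r^{\rm ML}$ be the first-order error of the maximum likelihood estimate of $F^{(r)}$. It is the LS solution of the linearized model, so $\mathrm{CRB}_r=|||\Delta_r^{\rm ML}|||^2$ is the Cramér–Rao bound for this loss. The *excess* of an estimate of $F^{(r)}$ is
$$\mathcal E=|||\Delta|||^2/\mathrm{CRB}_r-1 .$$

**Lemma 1.** *Let $F$ be a factor matrix, with corresponding $G,M,\alpha,\tau$. Let $u$ be any one of the unit eigenvectors of $G$. Put $\omega_{ij}=d|G_{ij}|^2$ for $i\ne j$, and $\omega_{jj}=0$. The following hold w.o.p.*

*(a) $\|F\|\le3$ and $(G-I)_{ij}\prec d^{-1/2}$. Moreover, $\frac1d\sum_i\omega_{ij}=\alpha+O_\prec(d^{-1/2})$ and $\frac1d\sum_i\omega_{ij}^2\lesssim1$.*

*(b) $\|G_r\odot G_s-I\|\prec d^{-1/2}$ for $r\neq s$.*

*(c) $u_i\prec d^{-1/2}$. For numbers $\phi_i$ independent of $u$, $\sum_i|u_i|^2\phi_i=\frac1d\sum_i\phi_i+O_\prec(d^{-1/2}\max_i|\phi_i|)$.*

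*(d) For $\sqrt d\le m\le d$, each of the following lists has at most $m$ members below $\nu m/d$: the singular values of $F$; the numbers $d|u_i|^2$; and, for each $j$, the numbers $\omega_{ij}$ with $i\ne j$.*

*(e) $\tau\ge1+\nu$.*

*In addition, $\tau\asymp_P M/(M-d+1)$.*

*Proof:* See Appendix A.

If $\alpha$ tends to a limit below one, then $\tau\sim1/(1-\alpha)$ [13].

## III. First-Order Perturbation Analysis

The six JEVDs correspond to the six permutations of the modes. It therefore suffices to study the 3-mode right-hand-side JEVD. It gives a *transform estimate* of $A$, a *diagonal estimate* of $C$, and a *fitted estimate* of $B$. We denote their excesses by $\mathcal E_{\rm tr}$, $\mathcal E_{\rm diag}$, and $\mathcal E_{\rm fit}$.

Put $K=C\diamond A$ and $H=K^{\mathrm T}\bar K=(G_1\odot G_3)^{\mathrm T}$. If $A$ and $C$ were known, the LS fit of $B$ would have the error
$$D_2=[\mathcal N]_{(2)}\bar KH^{-1}.$$
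Its $l$-th column is white with variance $(H^{-1})_{ll}=1+O_\prec(d^{-1/2})$. Define $D_1$ and $D_3$ likewise. Let $\Pi_r$ project onto the range of $F^{(r)}$.

### A. Perturbation of the JEVD Estimates

Let $\hat S_k$ be the compressed $d\times d$ slices. We allow any pivot $\hat S_p=\sum_k\bar p_k\hat S_k$ for which all $w_j=p^{\mathrm H}c_j$ are nonzero. A *slice pivot* has $p=e_q$.

As in [1], [4], the JEVD minimizes $\sum_k\|\mathrm{Off}(T^{-1}\hat S_k\hat S_p^{-1}T)\|_{\mathrm F}^2$, and its first-order error solves the linearization of this problem. The vector $p$ may depend on $A,B,C$. A noise-dependent pivot that tends to $p$ as $\sigma_N\to0$ has the same first-order error, because every admissible pivot is exact on noiseless data.

With $N_k$ the slices of $\mathcal N$, define
$$z_{ij}=\Pi_3\big((A^+N_kB^{+\mathrm T})_{ij}\big)_{k=1}^{M_3},\qquad h_{ij}=w_ic_j-w_jc_i .$$

**Lemma 2.** *Up to column scalings, the first-order errors are*
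$$\delta a_j=(I-\Pi_1)D_1e_j+\sum_{i\ne j}a_i\,g_{ij}z_{ij},\qquad \delta c_j=(I-\Pi_3)D_3e_j+z_{jj},\tag{1}$$
*where $g_{ij}$ is the row vector $h_{ij}^{\mathrm H}(w_iI-c_ip^{\mathrm H})/\|h_{ij}\|^2$.*

*Proof:* We use the HOSVD expansion of [1, Sec. III]. The perturbation of the $r$-mode signal subspace adds $(I-\Pi_r)D_r$ to $F^{(r)}$. For $r=3$ it replaces $C$ by $C+\sigma_N(I-\Pi_3)D_3$ in an exact CP model, so it affects only the joint eigenvalues.

It remains to treat the projected noise. In the basis of true eigenvectors, the $j$-th diagonal entries of the matrices $\hat S_k\hat S_p^{-1}$ form the vector $c_j/w_j$ at $\sigma_N=0$. Differentiating the inverse shows that the $(i,j)$ entries are perturbed by the vector
$$\epsilon_{ij}=(I-c_ip^{\mathrm H}/w_i)z_{ij}/w_j .$$
Taking $i=j$ gives $\delta c_j$. Changing the basis by $I+\sigma_N\Xi$ turns the off-diagonal residual into $\epsilon_{ij}-\Xi_{ij}h_{ij}/(w_iw_j)$. The LS problem thus separates over the pairs $(i,j)$, and its solution is $\Xi_{ij}=g_{ij}z_{ij}$. ∎

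The errors depend only on the direction of $\Pi_3p$. From now on we take $p$ to be a unit vector in the range of $C$, so that $\sum_j|w_j|^2\le9$. Since $p^{\mathrm H}h_{ij}=0$, we have the orthogonal splitting
$$g_{ij}=\gamma_{ij}p^{\mathrm H}+\frac{w_ih_{ij}^{\mathrm H}}{\|h_{ij}\|^2},\qquad \gamma_{ij}=\frac{\bar w_j\|c_i\|^2-\bar w_i\,c_j^{\mathrm H}c_i}{\|h_{ij}\|^2}.\tag{2}$$
Put $\gamma_{jj}=0$ and $W_{ij}=|w_i|^2+|w_j|^2$. By Lemma 1(a), $\|h_{ij}\|^2=W_{ij}(1+O_\prec(d^{-1/2}))$. Hence, simultaneously for all pivots and all $i\ne j$, the last term of $g_{ij}$ has norm at most 2, and
$$\gamma_{ij}=\frac{\bar w_j}{W_{ij}}+O_\prec\big((dW_{ij})^{-1/2}\big),\qquad |\gamma_{ij}|^2+|\gamma_{ji}|^2\ge\frac1{2W_{ij}}.\tag{3}$$
A typical $\gamma_{ij}$ is therefore of size at least $\sqrt d$. This amplification of the noise in the pivot drives the results below.

### B. Perturbation of the LS Fit

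Differentiating the normal equations gives
$$\delta B=D_2-BYH^{-1},\qquad Y_{jl}=(a_l^{\mathrm H}\delta a_j)(G_3)_{lj}+(G_1)_{lj}(c_l^{\mathrm H}\delta c_j).\tag{4}$$
The first terms in (1) do not contribute to $Y$. The seminorm $\|\cdot\|_\perp$ ignores $B$ times a diagonal matrix, so Lemma 1(b) gives
$$\|BYH^{-1}\|_\perp=\|B\,\mathrm{Off}(Y)\|_\perp+O_\prec(d^{-1/2})\|Y\|_{\mathrm F}.\tag{5}$$

**Lemma 3.** *(a) Uniformly in $\delta A$ and $\delta C$,*
$$\|BYH^{-1}\|_\perp\prec d^{-1/2}(\|\delta A\|_\perp+\|\delta C\|_\perp).$$

*(b) $|||\Delta_r^{\rm ML}-D_r|||\prec\sqrt d$ and $\mathrm{CRB}_r\sim dM_r$.*

*(c) If a differentiable estimator is exact on nearby noiseless tensors, then $\mathcal E\cdot\mathrm{CRB}_r=|||\Delta-\Delta_r^{\rm ML}|||^2$. In particular,*
$$\mathcal E_{\rm fit}\cdot\mathrm{CRB}_2=\big(|||BYH^{-1}|||+O_\prec(\sqrt d)\big)^2.\tag{6}$$

*Proof:* (a) Adding multiples of $a_j$ and $c_j$ to $\delta a_j$ and $\delta c_j$ changes $YH^{-1}$ by a diagonal matrix. We may thus assume $\delta a_j\perp a_j$ and $\delta c_j\perp c_j$. Then $Y_{jj}=0$, and the remaining Gram entries in (4) are $\prec d^{-1/2}$.

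(b) The ML errors satisfy (4) in all three modes at once. By (a), the homogeneous system has only the scaling solutions. We have $|||D_r|||^2\sim dM_r$, so (a) first gives $\max_r|||\Delta_r^{\rm ML}|||\lesssim d$ and then the claim.

(c) Up to scalings, the linear maps $\Delta$ and $\Delta_r^{\rm ML}$ agree on the tangent space of the CP model. The latter vanishes on the normal space. Thus $\Delta_r^{\rm ML}$ and $\Delta-\Delta_r^{\rm ML}$ depend on orthogonal components of $\mathcal N$, and their energies add. Equation (6) follows from (b) and (4). ∎

## IV. Closed-Form Excess Expressions

### A. Preliminary Definitions

Let $(\lambda_k,u_k)$ and $(\mu_m,v_m)$ be the eigenpairs of $G_1$ and $G_2$. For $n$ in the range of $C$, the noise tensor $(Au_k/\sqrt{\lambda_k})\circ(Bv_m/\sqrt{\mu_m})\circ n$ gives
$$z_{ij}=u_k(i)\,v_m(j)\,n/\sqrt{\lambda_k\mu_m}.$$
Noise orthogonal to all such tensors gives $z_{ij}=0$.

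Consider an error $\Delta$ that is linear in the $z_{ij}$. Let $Q(u,v)$ be the value of $\|\Delta\|_\perp^2$ at $z_{ij}=u_iv_jn$, summed over an orthonormal basis of vectors $n$ of the range of $C$. Then
$$|||\Delta|||^2=\sum_{k,m}\frac{Q(u_k,v_m)}{\lambda_k\mu_m},\qquad \sum_{k,m}\frac1{\lambda_k\mu_m}=d^2\tau_1\tau_2.\tag{7}$$
This separates the heavy-tailed inverse eigenvalues from the quantities $Q$, which concentrate.

**Lemma 4.** *Let $(\lambda,u)$ be the $k$-th eigenpair of $G=F^{\mathrm H}F$. Let the vector $x$ and the weights $0\le\phi_l\prec1$ depend only on $u$ and on variables independent of $F$. Write $x^\parallel=uu^{\mathrm H}x$ and $x^\perp=x-x^\parallel$. Then:*

*(a) $(Gx)_l\prec|x_l|+d^{-1/2}\|x\|$.*

*(b) If $x_j=0$, then $\|P_jFx\|^2=\|x^\perp\|^2+\lambda\|x^\parallel\|^2+O_\prec(d^{-1/2}\|x\|^2)$.*

*(c) $\sum_l\phi_l|(Gx)_l|^2=\sum_l\phi_l|x_l^\perp+\lambda x_l^\parallel|^2+\frac\alpha d\|x^\perp\|^2\sum_l\phi_l+O_\prec(d^{-1/2}\|x\|^2)$.*

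*Proof:* See Appendix A.

### B. Slice Pivots

Define
$$\kappa=\frac{\pi^2}6-\frac32\approx0.145,\qquad\kappa'=2-\frac{\pi^2}6\approx0.355 .$$

**Theorem 1.** *Under the model of Section II, uniformly over the $M_3$ slice pivots,*
$$\begin{aligned}
\mathcal E_{\rm diag}&\sim\alpha_3(\tau_1\tau_2-1),\\
\mathcal E_{\rm tr}&\sim d\,\alpha_1\tau_2(\kappa\tau_1+\kappa'),\\
\mathcal E_{\rm fit}&\sim\alpha_2\alpha_3\tau_2\big((1+\alpha_1)\kappa\tau_1+\kappa'\big).
\end{aligned}$$

*Proof:* See Appendix B.

In particular, the best-conditioned slice used in [1], [2] has the same leading-order error as every other slice. The table evaluates the limits for cubic tensors with $d/M\to\alpha$. Here $\mathcal E_{\rm tr}$ diverges.

| $\alpha$ | $\mathcal E_{\rm diag}$ | $\mathcal E_{\rm fit}$ | Best estimate above the CRB |
|---|---|---|---|
| 0.5 | 1.5 | 0.39 | 1.4 dB |
| 0.8 | 19.2 | 5.3 | 8.0 dB |
| 0.9 | 89.1 | 25.2 | 14.2 dB |

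## V. Extensions to Arbitrary Pivots

### A. A Lower Bound for All Pivots

By (1), the diagonal estimate does not depend on the pivot. The other two estimates can be improved only to a limited extent.

**Theorem 2.** *Under the model of Section II, with probability tending to one, every admissible pivot satisfies*
$$\mathcal E_{\rm tr}\gtrsim d,\qquad\mathcal E_{\rm fit}\gtrsim\tau_2 .$$

*Proof:* See Appendix C.

### B. An Equiangular Pivot

For a slice pivot, $\gamma_{ij}$ varies with $i$, and this variation is amplified by the conditioning of $A$. If $p$ makes the same angle with every $c_j$, then $\gamma_{ij}$ is nearly independent of $i$. The matrices $A$ and $A^+$ in (1) then cancel in the leading term. The difficulty is to keep the common value of $|w_j|/\|c_j\|$ large, even when $C$ is square.

**Theorem 3.** *Under the model of Section II, with probability tending to one, there is a unit vector $p$, depending only on $C$, such that*
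$$|p^{\mathrm H}c_j|=\vartheta\|c_j\|/\sqrt d\quad\text{for all }j,\qquad\vartheta\gtrsim1,$$
*and such that $\mathcal E_{\rm fit}\lesssim\tau_2(1+\tau_1/d)$ for this pivot.*

*Proof:* See Appendix D.

Since $\tau_1/d$ is bounded in probability, this matches Theorem 2. Theorem 3 is an existence statement. We do not analyze the cost of finding $p$ from noisy data.

## VI. Limits of Factor Matrix Selection

To first order, PAS attains the smallest of the six excesses for each factor. Denote this minimum for $F^{(r)}$ by $\mathcal E^{(r)}_{\rm PAS}$, and let $\{r,s,t\}=\{1,2,3\}$. Applying Theorems 1–3 to all permutations of the modes gives the following.

**Corollary 1.** *Under the model of Section II, for any choice of slice pivots,*
$$\mathcal E_{\rm PAS}^{(r)}\asymp_P\min\{\tau_1\tau_2,\ \tau_1\tau_3,\ \tau_2\tau_3\}.$$
*Over all admissible pivots,*
$$\inf\mathcal E_{\rm PAS}^{(r)}\asymp_P\min\{\tau_r,\ \tau_s\tau_t\}.$$
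*If $M_1=M_2=M_3=d$, these orders are $d^2$ and $d$. In that case slice pivots give*
$$\mathcal E_{\rm PAS}^{(r)}\sim\min\Big\{\tau_s\tau_t,\ \big(\tfrac{\pi^2}3-3\big)\tau_r\tau_s,\ \big(\tfrac{\pi^2}3-3\big)\tau_r\tau_t\Big\}.$$

Rules such as best matching [2] depend on the noise realization. None of them can beat an oracle that picks the smallest realized error.

**Proposition 1.** *Let $\Delta_1,\dots,\Delta_6$ be the first-order errors of the six estimates of $F^{(r)}$. Uniformly over the pivots,*
$$\frac{\mathbb E_{\mathcal N}\min_i\|\Delta_i\|_\perp^2}{\mathrm{CRB}_r}-1\ \ge\ \frac{\mathcal E^{(r)}_{\rm PAS}}{66}-O_\prec(d^{-1}).$$

*Proof:* Project all errors columnwise by the $P_l$, and write $\Delta_i=\Delta^{\rm ML}_r+\Delta_i'$. By the proof of Lemma 3(c), the $\Delta_i'$ are jointly independent of $\Delta_r^{\rm ML}$. Let $\zeta_i$ be the coordinate of $\Delta_r^{\rm ML}$ in the direction of $\Delta_i'$. Then
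$$\|\Delta_i\|_\perp^2\ge\|\Delta_r^{\rm ML}\|_\perp^2+\tfrac12\|\Delta_i'\|_\perp^2-2|\zeta_i|^2 .$$
The covariance of $D_r$ has bounded norm, so Lemma 3(b) gives $\mathbb E|\zeta_i|^2\prec d$.

A circular Gaussian vector $Z$ satisfies $\mathbb E e^{-\beta\|Z\|^2}\le(1+\beta\,\mathbb E\|Z\|^2)^{-1}$. Hence $\Pr(\|Z\|^2\le x\,\mathbb E\|Z\|^2)\le ex$. A union bound and integration over $x$ yield
$$\mathbb E\min_i\|\Delta_i'\|_\perp^2\ge\min_i|||\Delta_i'|||^2/(12e).$$
Finally, $24e<66$. ∎

The loss disappears if the fit may take its inputs from different JEVDs.

**Proposition 2.** *Under the model of Section II, fit $B$ from the diagonal estimates of $A$ and $C$, with their columns matched. The excess is then $\prec\tau_2(\tau_1+\tau_3)/d$. Three rounds of refitting all factors, starting from the diagonal estimates, give excesses that tend to zero in probability.*

*Proof:* Subtract the ML version of (4) from (4), and apply Lemma 3(a) and (c). The excess of a fit is $\prec d^{-1}$ times the sum of the excesses of its two inputs. The initial excesses are given by Theorem 1, and they are $O(d^2)$ in probability. ∎

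## VII. Conclusions

For complex Gaussian tensors whose rank is proportional to, and at most, their dimensions, SECSI with the indirect LS cost stays bounded away from the CRB at first order, whatever the pivot and selection rule. For $d\times d\times d$ tensors of rank $d$, optimizing the pivot reduces the excess from order $d^2$ to order $d$, and no further. Fits that combine several JEVDs remove the excess. Real-valued factors, underdetermined modes, other JEVD costs, and finite SNR are not treated here. The constants in Theorems 2 and 3 have not been optimized.

## Appendix A: Proofs of Lemmas 1 and 4

We use the standard Bernstein and Hanson–Wright inequalities, concentration on the sphere, and singular value bounds for Gaussian matrices [12]. The eigenvector matrix of $G$ may be taken Haar distributed and independent of the eigenvalues.

*Lemma 1.* Given column $j$, the entries $G_{ij}$ with $i\neq j$ are independent Gaussians of variance $G_{jj}/M$. Also, $u$ is a normalized Gaussian vector. Together with the standard bound on $\|F\|$, these facts give (a), (c), and the last two cases of (d).

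For (b), put $E_r=G_r-I$. Up to a diagonal matrix of norm $\prec d^{-1/2}$, the matrix to be bounded is $E_r\odot E_s$. Condition on $E_s$, and put $\beta=\max_{i,j}|(E_s)_{ij}|$. For unit vectors $x,y$, the number $x^{\mathrm H}(E_r\odot E_s)y$ is a centered sum of $M_r$ independent Gaussian quadratic forms. Each has a matrix of Frobenius norm at most $\beta/M_r$. The sum therefore exceeds $t\beta$ in modulus with probability at most $4e^{-\nu td}$, for $t\ge1$. A union bound over $\frac14$-nets gives $\|E_r\odot E_s\|\lesssim\beta\prec d^{-1/2}$.

For the singular values in (d), delete $m'=\lfloor m/2\rfloor$ columns and call the new Gram matrix $G'$. Each $M/(G'^{-1})_{jj}$ is Gamma distributed with shape $M-d+m'+1$, so it exceeds $m'/2$ w.o.p. Thus $\mathrm{tr}\,G'^{-1}\le2dM/m'$, and at most $m'$ eigenvalues of $G'$ lie below $m'^2/(2dM)$. Interlacing gives the claim.

For (e), average the inequality $1/\lambda\ge2-\lambda+(\lambda-1)^2/9$ over the eigenvalues and use (a).

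Finally, given the eigenvalues, $(G^{-1})_{11}$ has mean $\tau$ and second moment at most $2\tau^2$. By the Markov and Paley–Zygmund inequalities, it is within constant factors of $\tau$ with conditional probability bounded below. Since $M/(G^{-1})_{11}$ is Gamma distributed with shape $M-d+1$, we get $\tau\asymp_PM/(M-d+1)$. ∎

*Lemma 4.* Condition on $u$, $x$, the weights, and the eigenvalues. The restriction of $G$ to $u^\perp$ is unitarily invariant. Hence
$$Gx=\lambda x^\parallel+s_1x^\perp+s_2\|x^\perp\|\zeta,$$
where $\zeta$ is uniform on the unit sphere of $\{u,x\}^\perp$. The numbers $s_1$ and $s_1^2+s_2^2$ are the Rayleigh quotients of $G$ and $G^2$ at $x^\perp$. Up to $O_\prec(d^{-1/2})$, they equal $\frac1d\mathrm{tr}\,G$ and $\frac1d\mathrm{tr}\,G^2$, hence $1$ and $1+\alpha$.

Part (a) follows from $u_l,\zeta_l\prec d^{-1/2}$. For (b), write $\|P_jFx\|^2=x^{\mathrm H}Gx-|(Gx)_j|^2/G_{jj}$ and use (a). For (c), expand the square. The term linear in $\zeta$ is $O_\prec(d^{-1/2}\|x\|^2)$, and $\sum_l\phi_l|\zeta_l|^2=\frac1d\sum_l\phi_l+O_\prec(d^{-1/2})$. ∎

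## Appendix B: Proof of Theorem 1

**Diagonal estimate.** For the term $z_{jj}$ in (1), Lemma 1(c) gives
$$Q=(d-1)\sum_j|u_jv_j|^2=1+o(1).$$
By (7), this term contributes $d^2\tau_1\tau_2(1+o(1))$. The other term is orthogonal to it and contributes $(M_3-d)d(1+o(1))$. Divide by $\mathrm{CRB}_3$ and use Lemma 1(e).

**Truncation.** For slice $q$, put $\eta_j=\sqrt{M_3}\,C_{qj}$ and $t_j=|\eta_j|^2$. The $t_j$ are independent unit exponentials. Since $\|\Pi_3e_q\|^2=\alpha_3+O_\prec(d^{-1/2})$, we have $w_j=d^{-1/2}\eta_j(1+O_\prec(d^{-1/2}))$.

Outside an event of probability $O(M_3d^2d^{-7/2})=o(1)$, we have $t_i+t_j\ge d^{-7/4}$ for all $q$ and all $i\neq j$. We work outside this event. The number of $t_i\le s$ is $\prec1+ds$. Summing $(1+ds)^2/s$ over dyadic $s$ between $d^{-7/4}$ and $d^{-0.1}$ gives
$$\sum_{i\ne j}\frac{\mathbf 1\{t_i+t_j<d^{-0.1}\}}{t_i+t_j}\prec d^{1.9}.$$

Define $f_{jj}=0$ and, for $i\ne j$,
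$$f_{ij}=\frac{\bar\eta_j\,\mathbf 1\{t_i+t_j\ge d^{-0.1}\}}{t_i+t_j},\qquad |f_{ij}|\le d^{0.05}.$$
By (2) and (3),
$$\sum_{i\ne j}\|g_{ij}-\sqrt d\,f_{ij}p^{\mathrm H}\|^2\prec d^{2.9}.$$
This remainder has $Q\prec d^{0.9}$ in the transform estimate. By Lemma 3(a), the remainder and $\delta C$ together have $Q\prec d^{-0.1}$ in the fit. The main terms will have orders $d$ and $1$, so these contributions can be dropped. We are left with $n=p$ and
$$\delta a_j=\sqrt d\,v_jAx_j,\qquad x_j=(u_if_{ij})_{i}.$$
All $o(1)$ terms below hold w.o.p., uniformly in $q,k,m$.

**Constants.** Put $m_j=\mathbb E[f_{ij}\mid\eta_j]$ for $i\ne j$. As $d\to\infty$, $f_{12}$ converges in $L^2$ to $\bar\eta_2/(t_1+t_2)$. The limit has second moment $\frac12\mathbb E(t_1+t_2)^{-1}=\frac12$. With $E_1$ the exponential integral, integration by parts gives
$$\mathbb E|m_2|^2\to\int_0^\infty te^tE_1(t)^2dt=2\int_0^\infty\Big(1-\frac{1-e^{-t}}t\Big)E_1(t)\,dt=2-\frac{\pi^2}6=\kappa'.$$
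Consequently $\mathbb E|f_{12}-m_2|^2\to\frac12-\kappa'=\kappa$.

**Transform estimate.** Lemma 1(c) and Hoeffding's inequality give $u^{\mathrm H}x_j=m_j+O_\prec(d^{-0.45})$. Therefore
$$x_j^\perp(i)=u_i\big(f_{ij}-m_j+O_\prec(d^{-0.45})\big).$$
Apply Lemma 4(b). Then use Lemma 1(c) for $u$ and $v$, and the bounded differences inequality for the $\eta_j$. The averaged terms are $O(d^{0.1})$, so the errors vanish and
$$Q/d=\sum_j|v_j|^2\|P_jAx_j\|^2=\kappa+\lambda\kappa'+o(1).$$
Equation (7) gives $d^3\tau_2(\kappa\tau_1+\kappa')(1+o(1))$. The term $(I-\Pi_1)D_1$ adds only $O(d^2)$. Dividing by $\mathrm{CRB}_1$ proves the second formula.

**Fitted estimate.** Here $Y_{jl}=\sqrt d\,v_j(G_1x_j)_l(G_3)_{lj}$. Lemma 4(a) gives $(G_1x_j)_l\prec d^{-0.45}$, so $\|Y\|_{\mathrm F}\prec d^{0.05}$. By (5), it suffices to evaluate $\|B\,\mathrm{Off}(Y)\|_\perp^2$.

Let $\omega_{lj}$ refer to $G_3$. Row $q$ of $C$ contributes only $O_\prec(d^{-1})$ to $(G_3)_{lj}$, and it is the only part of $C$ on which $x_j$ depends. Condition on this row and on column $j$. Up to $O_\prec(d^{-1/2})$, the $\omega_{lj}$ with $l\ne j$ are then independent exponentials of mean $\alpha_3$. They may therefore be replaced by $\alpha_3$ in the averages above. Lemma 4(c) gives
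$$\begin{aligned}
\|\mathrm{Off}(Y)\|_{\mathrm F}^2&=\sum_j|v_j|^2\sum_l\omega_{lj}|(G_1x_j)_l|^2\\
&=\alpha_3\,\mathbb E|f_{12}-m_2+\lambda m_2|^2+\alpha_1\alpha_3\,\mathbb E|f_{12}-m_2|^2+o(1)\\
&=\alpha_3\big((1+\alpha_1)\kappa+\lambda^2\kappa'\big)+o(1).
\end{aligned}$$

Next, condition on $A$, $v$, row $q$, and column $l$ of $C$. Then
$$v^{\mathrm H}\mathrm{Off}(Y)e_l=\sqrt d\sum_{j\ne l}|v_j|^2(G_1x_j)_l(G_3)_{lj}$$
is Gaussian, with mean and standard deviation $\prec d^{-0.95}$. The columns of $\mathrm{Off}(Y)$ thus have total energy $o(1)$ along $v$. Lemma 4(b), applied to $B$, gives
$$\|B\,\mathrm{Off}(Y)\|_\perp^2=\|\mathrm{Off}(Y)\|_{\mathrm F}^2+o(1).$$
Using (7) and $\sum_k\lambda_k\sim d$, we obtain
$$|||BYH^{-1}|||^2\sim d^2\alpha_3\tau_2\big((1+\alpha_1)\kappa\tau_1+\kappa'\big).$$
Equation (6) completes the proof. ∎

## Appendix C: Proof of Theorem 2

We use only the events of Lemma 1 and the event $\tau_2\le d^3$. None of them involves $p$, so the argument covers all pivots at once.

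For a factor $F$ and a vector $x$ with $x_l=0$,
$$\|P_lF\,\mathrm{Diag}(x)F^+\|_{\mathrm F}^2\ge\|x\|^2.\tag{8}$$
Indeed, the independent vectors $P_lFe_j$ with $j\ne l$ are eigenvectors with eigenvalues $x_j$, and Schur's inequality applies. Note also that at least $d/2$ indices satisfy $|w_j|\le5/\sqrt d$.

**Transform estimate.** Keep only the noise along $p$, and put $N_p=\sum_k\bar p_kN_k$. The sum in (1) becomes
$$A\,\mathrm{Diag}\big((\gamma_{ij})_i\big)A^+\,N_pB^{+\mathrm T}e_j .$$
The vector $N_pB^{+\mathrm T}e_j$ is white with variance $(G_2^{-1})_{jj}\ge\|b_j\|^{-2}\ge\frac12$. By (8) and (3),
$$|||\delta A|||^2\ge\tfrac12\sum_{i\ne j}|\gamma_{ij}|^2\gtrsim d^3 .$$
Hence $\mathcal E_{\rm tr}\gtrsim d$.

**Reduction for the fitted estimate.** Take the noise tensor $a_l\circ(Bv_m/\sqrt{\mu_m})\circ p$. For $j\ne l$ it gives
$$\delta a_j=a_l\gamma_{lj}v_m(j)/\sqrt{\mu_m},\qquad\delta c_j=0 .$$
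Modulo $b_l$, column $l$ of $BYH^{-1}$ is then $\mu_m^{-1/2}B\,\mathrm{Diag}(v_m)\Psi e_l$, where
$$\Psi_{jl}=\gamma_{lj}\Theta_{jl},\qquad\Theta_{jl}=\sum_i(G_3)_{ij}(G_1)_{il}(H^{-1})_{il}.$$
For $j\neq l$ we have
$$\Theta_{jl}=(G_3)_{lj}+O_\prec(d^{-1}).\tag{9}$$
The term $i=l$ gives the main part. By Cauchy–Schwarz, the other terms total at most
$$\max_{i\ne l}|(G_1)_{il}|\cdot\|G_3\|\,\|H^{-1}-I\|\prec d^{-1}.$$

Every linear map $L$ satisfies $\sum_l\|La_l\|^2\le\|A\|^2\|L\|_{\mathrm F}^2$. Consequently,
$$9\,|||BYH^{-1}|||^2\ge\sum_m\frac{\|B\,\mathrm{Diag}(v_m)\Psi\|_\perp^2}{\mu_m}=\sum_l\|P_lB\,\mathrm{Diag}(\Psi e_l)B^+\|_{\mathrm F}^2.\tag{10}$$
By (6), it suffices to show that the right side is $\gtrsim d^2\tau_2$.

**Case 1: at least $d/4$ indices have $|w_j|\le d^{-2}$.** By Lemma 1(d) and (9), $\gtrsim d^2$ pairs of these indices satisfy $|\Theta_{jl}|^2,|\Theta_{lj}|^2\gtrsim1/d$. For each such pair, (3) gives $|\gamma_{lj}|^2+|\gamma_{jl}|^2\gtrsim d^4$. By (8), the right side of (10) is at least $\|\Psi\|_{\mathrm F}^2\gtrsim d^5\ge d^2\tau_2$.

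**Case 2: otherwise.** At least $d/4$ indices satisfy $d^{-2}<|w_j|\le5/\sqrt d$. Since $\sum_{k\ge1}1/(8k^2)<1/4$, there is a $k$ with $1\le k\le2\log_2d$ such that at least $d/(8k^2)$ indices satisfy
$$\rho<|w_j|\le2\rho,\qquad\rho=5\cdot2^{-k}/\sqrt d .$$
Put $\delta=k^{-2}$ and fix $v=v_m$. By Lemma 1(d), these indices contain disjoint sets $J$ and $L$, each of size $\gtrsim\delta d$, with $|v_j|^2\gtrsim\delta/d$ on $J$.

On $J\times L$, equations (3) and (9) give $\Psi=\Psi^0+E$, where
$$\Psi^0_{jl}=\bar w_j(G_3)_{lj}/W_{lj},\qquad\|E\|_{\mathrm F}\prec1/\rho .$$
We bound $\Psi^0$ in two norms. Writing $1/W_{lj}=\int_0^\infty e^{-s|w_j|^2}e^{-s|w_l|^2}ds$ yields
$$\|\Psi^0\|\le2\rho\,\|G_3\|\int_0^\infty e^{-2s\rho^2}ds\le9/\rho .$$
For each $l\in L$, Lemma 1(d) shows that at least half of the $j\in J$ have $|(G_3)_{lj}|^2\gtrsim\delta/d$. Thus $\|\Psi^0\|_{\mathrm F}^2\gtrsim\delta^3d/\rho^2$.

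It follows that $\Psi^0$ has $\gtrsim\delta^3d$ singular values of size $\gtrsim\delta^{3/2}/\rho$. The same holds for $\Psi^0+E$ by Weyl's inequality. Indeed, all but $\sqrt d$ singular values of $E$ are $\prec d^{-1/4}/\rho$, while $\delta\gtrsim(\log d)^{-2}$.

Choose a diagonal matrix $D$ such that $Z=\mathrm{Diag}(v)\Psi+D$ satisfies $\|BZ\|_{\mathrm F}=\|B\,\mathrm{Diag}(v)\Psi\|_\perp$. The $J\times L$ block is unaffected by $D$. Hence $Z$ has $n_0\gtrsim\delta^3d$ singular values of size $\gtrsim\delta^2/(\rho\sqrt d)$.

By Lemma 1(d), all but $n_0/2$ singular values of $B$ are $\gtrsim\delta^3$. Intersecting the corresponding subspaces shows that $BZ$ has at least $n_0/2$ singular values of size $\gtrsim\delta^5/(\rho\sqrt d)$. Therefore
$$\|B\,\mathrm{Diag}(v)\Psi\|_\perp^2\gtrsim\delta^{13}/\rho^2\gtrsim d\,4^kk^{-26}\gtrsim d .$$
This holds for every $m$, and $\sum_m\mu_m^{-1}=d\tau_2$. The right side of (10) is thus $\gtrsim d^2\tau_2$. ∎

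## Appendix D: Proof of Theorem 3

**Existence of the pivot.** We solve a phase-only nulling problem, of a type also studied in beamforming [14]. Fix a small constant $\varepsilon>0$. Let $P$ project onto the span of the eigenvectors of $G_3$ for its $m=\lfloor\varepsilon d\rfloor$ smallest eigenvalues. The range of $P$ is distributed as that of a $d\times m$ standard complex Gaussian matrix $\Gamma$.

For $\varepsilon$ small enough, w.o.p. every $y$ in this range has two properties:

1. $\|\mathrm{Im}\,y\|\ge0.6\|y\|$.
2. Any $10^4\varepsilon d$ coordinates of $y$ have total norm at most $0.1\|y\|$.

To see this, note that the singular values of $\Gamma$ are $\sqrt d\,(1+O(\sqrt\varepsilon))$. The map $a\mapsto\mathrm{Im}(\Gamma a)$ is a real $d\times2m$ Gaussian matrix, with singular values $\sqrt{d/2}\,(1+O(\sqrt\varepsilon))$. By a union bound, all submatrices of $\Gamma$ with $10^4\varepsilon d$ rows have norm $O(\sqrt{\varepsilon d\log(1/\varepsilon)})$.

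For $\varphi\in\mathbb R^d$, put $s_j=\|c_j\|e^{\mathrm i\varphi_j}$ and $\Phi(\varphi)=\|Ps\|$. With $\mathbf 1$ the all-ones vector, w.o.p.
$$\Phi(0)\le\|P\mathbf 1\|+\|(\|c_j\|-1)_j\|\le2\sqrt{\varepsilon d}.$$
Let $\varphi$ minimize $\Phi(\varphi)+\|\varphi\|/5$. Then $\|\varphi\|\le10\sqrt{\varepsilon d}$, so at most $10^4\varepsilon d$ phases exceed $0.1$ in modulus.

Suppose that $y=Ps\ne0$. Then $\partial_j\Phi=\|c_j\|\,\mathrm{Im}(y_je^{-\mathrm i\varphi_j})/\|y\|$. The two properties give
$$\|\nabla\Phi\|\ge0.9\,(0.6-0.1-0.2)>1/5,$$
which contradicts minimality. Hence $Ps=0$.

The vector $\tilde p=CG_3^{-1}s$ satisfies $C^{\mathrm H}\tilde p=s$. By Lemma 1(d),
$$\|\tilde p\|^2=s^{\mathrm H}G_3^{-1}s\le\|s\|^2/(\nu\varepsilon)^2\lesssim d .$$
Thus $p=\tilde p/\|\tilde p\|$ is equiangular with $\vartheta\gtrsim1$. We fix such a $p$ as a measurable function of $C$.

**Error of the fit.** Put $\chi_{ij}=\bar w_iw_j\,c_j^{\mathrm H}c_i/(|w_j|^2\|c_i\|^2)$. Equiangularity gives $|\chi_{ij}|=|c_j^{\mathrm H}c_i|/(\|c_i\|\|c_j\|)$, and (2) becomes
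$$\gamma_{ij}=\frac1{2w_j}\cdot\frac{1-\chi_{ij}}{1-\mathrm{Re}\,\chi_{ij}}.$$
Hence
$$g_{ij}=\frac{p^{\mathrm H}}{2w_j}+r_{ij},\qquad\|r_{ij}\|^2\lesssim1+\omega_{ij},$$
where $\omega_{ij}$ refers to $G_3$. We bound the three resulting parts of $|||BYH^{-1}|||^2$.

*The term $p^{\mathrm H}/(2w_j)$.* Including $i=j$ in the sum in (1) only rescales $a_j$. This part of $\delta a_j$ is then $\Pi_1N_pB^{+\mathrm T}e_j/(2w_j)$. Its inner product with $a_l$ has variance $\lesssim d\,(G_2^{-1})_{jj}$. Since $\sum_l|(G_3)_{lj}|^2\lesssim1$, its contribution is $\lesssim d\,\mathrm{tr}\,G_2^{-1}=d^2\tau_2$.

*The term $\delta C$.* By (4) and Lemma 1(c),
$$Q\lesssim\sum_j|u_jv_j|^2\sum_l|(G_1)_{lj}|^2\|c_l\|^2\lesssim1/d .$$

*The term $r_{ij}$.* Put $x_{j,n}=(u_i\,r_{ij}n)_i$, with $r_{jj}=0$, so that $Y_{jl}=v_j(G_1x_{j,n})_l(G_3)_{lj}$. We have
$$\sum_n|x_{j,n}(i)|^2\lesssim|u_i|^2(1+\omega_{ij}),\qquad\sum_n\|x_{j,n}\|^2\lesssim1 .$$
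Lemma 4(a) gives $\sum_n\|Y\|_{\mathrm F}^2\prec1/d$, so the error term in (5) is negligible. Lemma 4(c), followed by Lemma 1(a) and (c), gives
$$\sum_n\|\mathrm{Off}(Y)\|_{\mathrm F}^2\lesssim\frac1d\sum_j|v_j|^2\Big(1+\sum_l|u_l|^2\omega_{lj}(1+\omega_{lj})\Big)\lesssim\frac1d .$$

By (7), the last two parts contribute $\lesssim d\tau_1\tau_2$. Altogether,
$$|||BYH^{-1}|||^2\lesssim d^2\tau_2(1+\tau_1/d),$$
and (6) finishes the proof. ∎
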